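# How Large Is the Blessing of Class Diversity in Pre-training?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much a pre-training task can gain from having many classes. We prove that the largest diversity parameter a $k$-class softmax layer can guarantee, for representations in the unit ball of $\mathbb R^r$, is $\Theta(\log^2 k/r)$ whenever $C_0r\le k\le e^{r/100}$. The upper bound places no condition on the weights or biases. In contrast, $O(r)$ binary tasks guarantee a constant, so a single task needs $\exp(\Theta(\sqrt r))$ classes to match them. We also prove matching minimax bounds: with the best last layer, one pre-training label is worth $\Theta(\log^2k/r)$ downstream labels. The proof shows that every log-sum-exp function has a nearly flat point in the unit ball. It combines a variational choice of that point with a multiscale argument on the Gaussian channel.

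## 1 INTRODUCTION

Pre-training fits a representation on a task with abundant data and reuses it on tasks with little data. Much of its theory is organized around the *diversity parameter* $\nu$: a representation that loses $\varepsilon$ in pre-training loses at most $\varepsilon/\nu$ downstream (Tripuraneni et al., 2020). Thus $1/\nu$ multiplies the pre-training term of the transfer bound.

Diversity was first obtained from a large collection of tasks. Zhao et al. (2023) observed that masked language modeling has one task with many classes, and proposed that classes can take the place of tasks. They proved $\nu=\Omega(\tilde\nu)$, where $\tilde\nu$ is the least eigenvalue of the $r\times r$ Gram matrix of the last layer. They singled out the case $\tilde\nu=\Theta(k)$ and suggested a regularizer that enlarges the spectrum of this layer.

However, this does not say how large the benefit is. Rescaling the layer makes $\tilde\nu$ as large as we like, while the constant hidden in $\Omega(\cdot)$ shrinks with both the scale and the number of classes. We therefore ask:

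*If the last layer could be chosen freely, how large could the diversity parameter of $k$ classes be? Can classes do what tasks do?*

We answer both questions for guarantees that, like the bound of Zhao et al., are stated in terms of the last layer and hold for all input distributions and representation classes. Our contributions are as follows.

First, the optimal diversity parameter is of order $\log^2k/r$. Random class vectors of length $\Theta(\log k)$ attain it, and no weights or biases do better. To our knowledge, this is the first lower bound on $\nu$ that grows with $k$ once all constants are counted, and the first upper bound that covers every last layer.

Second, classes are exponentially weaker than tasks. Constant diversity takes $O(r)$ binary tasks, but $\exp(\Theta(\sqrt r))$ classes. The gap persists in the minimax transfer risk, so no training algorithm removes it.

Third, on the technical side, we prove a dimension-free fact about softmax. Every $k$-class layer has a point in the unit ball where the Fisher information, outside $O(\log k)$ directions, has trace $O(\log^2k)$. This also determines how strongly convex a log-sum-exp function can be.

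**Organization.** Section 2 discusses earlier work, and Section 3 gives the setup. Section 4 states Theorem 4.1, explains its main ingredient, and derives two consequences. Section 5 lists open directions. The remaining proofs are in Appendix A.

## 2 RELATED WORK

We restrict attention to theory. One line of work derives transfer guarantees from task diversity (Du et al., 2021; Tripuraneni et al., 2020), with sharp rates now available for shared linear subspaces (Niu et al., 2024; Cai et al., 2026). Zhang et al. (2023) study how to divide a data budget between classes and examples. These works do not optimize over softmax layers.

The closest work is Zhao et al. (2023, Lemmas 4.5 and 4.6). Their proof gives $\nu\gtrsim\tilde\nu\,\lambda_0e^{-10c_2}$. Here $c_2$ bounds the Euclidean norm of the logit vector, and $\lambda_0\le1/(k-1)$ is the least eigenvalue of the softmax Hessian in logit space. On the unit ball $\tilde\nu\le c_2^2$, so this bound is $O(1/k)$.

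Other works also compare cross-entropy with squared error under boundedness conditions (Xu and Tewari, 2021). Nielsen et al. (2025) show that a small KL divergence need not make representations linearly similar. Nielsen et al. (2026) bound the squared logit distance by $4\tau^{-1}\log^2\tau$ times the KL divergence when all class probabilities are at least $\tau$. Such a floor cannot reveal a benefit from $k$. For a bias-free layer with centered weights of largest norm $\beta$, the floor over the unit ball is at most $e^{-\beta}/k$ and the least eigenvalue is at most $k\beta^2/r$. Their product is $O(1/r)$.

A squared logarithm also appears in Barnes et al. (2020, Theorem 2). They bound the Fisher trace of a $k$-valued quantization by $O(\log^2k)$, *assuming* that the score has bounded subexponential norm. We assume no bound on the score. Our task construction shows that, for general $k$-valued labels, such an assumption cannot be dropped.

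Our proofs borrow several ideas. The choice of the flat point is modeled on the Santaló point of a function (Artstein-Avidan et al., 2004). Adding independent vectors by adding the covariance processes of their martingale embeddings comes from Eldan et al. (2020) and Eldan and Mikulincer (2020). Related comparisons between short sums and Gaussians appear in Song (2026) and Hua et al. (2026). Our constructions use Kashin's (1977) representations and the self-normalization of random word vectors (Arora et al., 2016).

## 3 PRELIMINARIES

This section describes the two kinds of pre-training and the two quantities by which we compare them.

### 3.1 Notations and Setup

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and $\mathbb B$ for the unit ball of $\mathbb R^r$. For a subspace $E$, let $P_E$ be the orthogonal projection and $\gamma_E$ the standard Gaussian measure. Mutual information is $\mathrm I(\cdot\,;\cdot)$. The constants $c,C$ and those hidden in $\lesssim,\gtrsim,\asymp$ are universal and may change between lines. Throughout, $r$ exceeds a universal constant, $C_0$ is a large universal constant, and $L=\log k$.

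**Problem setup.** An input $x\sim P$ has a representation $h(x)\in\mathbb B$. Its pre-training label has law $p^\alpha_{h(x)}$, where the *head* $\alpha$ is of one of two kinds.

A *softmax head* $\alpha=(a_y,b_y)_{y\in[k]}$ has
$$p_z^\alpha(y)=e^{\langle a_y,z\rangle+b_y-\Phi(z)},\qquad \Phi(z)=\log\sum_{y=1}^k e^{\langle a_y,z\rangle+b_y}.$$
The model of Zhao et al. is the bias-free case $b=0$.

A *task family* $\alpha=(a_t,b_t)_{t\in[T]}$ draws $t$ uniformly and returns it with a binary label of logit $\langle a_t,z\rangle+b_t$. Its loss is the usual average over $T$ logistic tasks. In both models each example carries one label.

The downstream label is binary with logit $\langle v,h(x)\rangle$, for some $v\in\mathbb B$. Let $\mathrm{kl}(u,u')$ be the KL divergence between Bernoulli laws with logits $u,u'$, and let $\psi(t)=\min\{t^2,|t|\}$. Then
$$c\,e^{-|u|}\,\psi(u-u')\le \mathrm{kl}(u,u')\le\psi(u-u').\tag{1}$$
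Indeed, $\mathrm{kl}$ is the Bregman divergence of $\log(1+e^u)$. This function has derivative in $[0,1]$ and second derivative in $[e^{-|u|}/4,\,1/4]$. The lower bound follows for $|u-u'|\le1$ and extends by convexity.

### 3.2 The Diversity of a Head

We use the representation differences of Tripuraneni et al. (2020) and Zhao et al. (2023).

**Definition 3.1.** Let $\mathcal F\ni\alpha$ be a class of heads of the same kind and size. For $h,h':\mathcal X\to\mathbb B$, set
$$d_{\mathcal F,\alpha}(h';h)=\inf_{\alpha'\in\mathcal F}\mathbb E\,\mathrm{KL}\big(p^\alpha_{h(x)}\,\|\,p^{\alpha'}_{h'(x)}\big),$$
$$d_{\mathrm d}(h';h)=\sup_{v\in\mathbb B}\ \inf_{f\text{ affine}}\mathbb E\,\mathrm{kl}\big(\langle v,h(x)\rangle,f(h'(x))\big).$$
The **diversity parameter** $\nu(\alpha,\mathcal F)$ is the largest $\nu$ such that $\nu\,d_{\mathrm d}(h';h)\le d_{\mathcal F,\alpha}(h';h)$ for all $\mathcal X,P,h,h'$.

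The norm of the probe $f$ is unrestricted. We write $\overline\nu(\alpha)$ when $\mathcal F=\{\alpha\}$, and $\underline\nu(\alpha)$ when $\mathcal F$ contains all heads. Every choice of $\mathcal F$ satisfies
$$\underline\nu(\alpha)\le\nu(\alpha,\mathcal F)\le\overline\nu(\alpha).$$

### 3.3 Minimax Risk

We also need a quantity that does not depend on a training procedure.

**Definition 3.2.** For $M\ge2$, let
$$\mathcal R_\alpha(n,m,M)=\sup_{P,\ v,\ |\mathcal H|\le M}\ \inf_{\hat g}\ \max_{h\in\mathcal H}\ \mathbb E\,\mathrm{kl}\big(\langle v,h(x)\rangle,\hat g(x)\big).$$
Here $\hat g$ is any predictor computed from $n$ pre-training examples and $m$ downstream examples. The learner knows $\alpha,P,v,\mathcal H$, so this risk isolates the cost of learning the representation.

## 4 MAIN RESULTS

Section 4.1 determines the optimal diversity parameter. Sections 4.2 and 4.3 present the geometric fact behind the upper bound. Sections 4.4 and 4.5 apply the results to multi-task pre-training and to the minimax risk.

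### 4.1 Main Theorem

**Theorem 4.1.** *Let $2\le k\le e^{r/100}$.*

*(a) Every $k$-class softmax head satisfies $\overline\nu(\alpha)\lesssim\log^2k/r$.*

*(b) If $k\ge C_0r$, some bias-free softmax head satisfies $\overline\nu(\alpha)\gtrsim\log^2k/r$.*

*(c) If moreover $k\le e^{\sqrt{r/\log r}}$, the same head satisfies $\underline\nu(\alpha)\gtrsim\log^2k/r$.*

In the range of (c), which covers polynomial vocabularies, the answer is therefore $\Theta(\log^2k/r)$ whatever class of competing heads is allowed. In particular, the competitor's logits may be unbounded.

The optimal class vectors have length $\Theta(\log k)$. Larger weights increase $\tilde\nu$ without limit, but by (a) they cannot improve the order of $\nu$. Likewise, the case $\tilde\nu=\Theta(k)$ cannot yield $\nu=\Omega(k)$ with a universal constant.

### 4.2 Curvature of the Cross-entropy Loss

The Hessian $\nabla^2\Phi(z)$ is the Fisher information that a label carries about the representation $z$. Part (a) follows from the next theorem.

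**Theorem 4.2 (Flat point).** *Let $2\le k\le e^{r/100}$. For every softmax head there are a point $z$ with $\|z\|\le1/2$ and a subspace $E$ of codimension at most $50\log k$ such that*
$$\operatorname{tr}\big(P_E\nabla^2\Phi(z)\big)\lesssim\log^2k.$$
*Moreover, for every $0<\varepsilon\le c$ there is $z'\in\mathbb B$ with*
$$\|z'-z\|=\varepsilon,\qquad \mathrm{KL}(p^\alpha_z\,\|\,p^\alpha_{z'})\lesssim\varepsilon^2\log^2k/r.$$

Some directions must be excluded. Many classes placed along one line can make the curvature along that line polynomial in $k$ throughout the ball.

**Corollary 4.3.** *For $C_0r\le k\le e^{r/100}$, the largest modulus of strong convexity on $\mathbb B$ of a log-sum-exp of $k$ affine functions is $\Theta(\log^2k/r)$.*

### 4.3 Where Is the Flat Point?

One would like to move toward a long class vector until that class dominates. For a general head this fails, because classes that were negligible can take over on the way. We choose the point by a global optimization instead.

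Call a random vector in $E$ *1-uniformly log-concave* if its density with respect to $\gamma_E$ is log-concave.

**Lemma 4.4.** *For every softmax head there are a point $z_*$, a subspace $E$ of codimension at most $50L$, and a centered 1-uniformly log-concave vector $X$ in $E$ such that*
$$\operatorname{Cov}(X)\succeq\tfrac12I_E,\qquad \mathrm{KL}(X\,\|\,\gamma_E)+\tfrac12\|z_*\|^2\le L.\tag{2}$$
*Furthermore, put $p=p_{z_*}$, $\xi_y=P_E(a_y-\mathbb E_pa)$ and $\Lambda(w)=\log\mathbb Ee^{\langle w,X\rangle}$. Then every distribution $q$ on $[k]$ satisfies*
$$\Lambda(\mathbb E_q\xi)\le\mathrm{KL}(q\,\|\,p).\tag{3}$$

*Proof.* For an affine subspace $A$ of dimension $d$, let $\gamma_A$ have density $(2\pi)^{-d/2}e^{-\|z\|^2/2}$ with respect to Lebesgue measure on $A$. Its mass is $e^{-\|z_A\|^2/2}$, where $z_A$ is the point of $A$ nearest the origin. Define
$$Z(q,A)=\int_Ae^{-\mathrm{KL}(q\|p_z)}\,d\gamma_A(z),\qquad \Psi(q,A)=e^{-\operatorname{codim}(A)/50}\,Z(q,A).$$
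For each $d$, the function $\Psi$ is continuous and tends to zero as $\|z_A\|\to\infty$. Hence it has a maximizer $(q_*,A)$.

The $k$ numbers $Z(\delta_y,\mathbb R^r)=\int p_z(y)\,d\gamma_{\mathbb R^r}$ sum to one, so the maximum is at least $1/k$. Since $Z\le1$, we get $\operatorname{codim}A\le50L$ and $Z(q_*,A)\ge1/k$.

Let $\pi$ be the probability measure proportional to $e^{-\mathrm{KL}(q_*\|p_z)}\gamma_A$. Let $z_*$ be its mean, let $E=A-z_A$, and let $X=z-z_*$ for $z\sim\pi$. Since $\mathrm{KL}(q_*\|p_z)$ is convex in $z$, the vector $X$ is 1-uniformly log-concave.

The density of $\pi$ with respect to $\mathcal N(z_A,I_E)$ is at most $ke^{-\|z_A\|^2/2}$. Therefore
$$\mathrm{KL}(X\|\gamma_E)+\tfrac12\|z_*-z_A\|^2=\mathrm{KL}\big(\pi\,\|\,\mathcal N(z_A,I_E)\big)\le L-\tfrac12\|z_A\|^2.$$
As $z_A\perp E$, this is the second part of (2).

Next we use optimality in $A$. For a unit vector $u\in E$, let $A_t=\{z\in A:\langle u,z\rangle=t\}$. Under $\pi$, the density of $\langle u,z\rangle$ at $t$ is
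$$\frac{Z(q_*,A_t)}{\sqrt{2\pi}\,Z(q_*,A)}\le\frac{e^{1/50}}{\sqrt{2\pi}}.$$
A density bounded by $D$ has variance at least $1/(12D^2)$. Here this exceeds $0.503$, which completes (2).

Finally we use optimality in $q$. The difference $\mathrm{KL}(q\|p_z)-\mathrm{KL}(q_*\|p_z)$ is affine in $z$, with gradient $\mathbb E_{q_*}a-\mathbb E_qa$. Hence
$$0\ge\log\frac{Z(q,A)}{Z(q_*,A)}=\mathrm{KL}(q_*\|p)-\mathrm{KL}(q\|p)+\Lambda\big(P_E(\mathbb E_qa-\mathbb E_{q_*}a)\big).$$
Since $X$ is centered, $\Lambda\ge0$. Taking $q=p$ therefore forces $q_*=p$, and the display becomes (3). ∎

If $X$ were Gaussian, applying (3) to point masses would give $\mathbb E_p\|\xi\|^2\le2L$, which is the bound we need. But $X$ is only within relative entropy $L$ of a Gaussian, and $\Lambda$ may grow just linearly along the vectors $\xi_y$. The main difficulty is the following lemma, which moves the expectation in (3) outside $\Lambda$.

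**Lemma 4.5.** *There is a universal $\eta_0\in(0,1/2]$ such that, in the setting of Lemma 4.4, for all $q$ and $0<\eta\le\eta_0$,*
$$\mathbb E_q\Lambda(\eta\xi)\le\mathrm{KL}(q\,\|\,p)+C\eta^2L.$$

The proof first extracts an almost Gaussian vector from a sum of a few copies of $X$. It then observes $\xi$ through a Gaussian channel and shows that little is learned at each small signal-to-noise ratio. See Appendix A.2.

### 4.4 Classes versus Tasks

We now apply the same definitions to multi-task pre-training.

**Theorem 4.6.** *For $T\ge C_0r$, some family of $T$ binary tasks has $\overline\nu\gtrsim1$. For $T\ge r^3$, some family has $\underline\nu\gtrsim1/\log r$.*

Together with Theorem 4.1, this gives the following comparison for a small constant $c$.

| Target | Binary tasks that suffice | Classes necessary and sufficient |
|---|---|---|
| $\overline\nu\ge c$ | $O(r)$ | $\exp(\Theta(\sqrt r))$ |
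| $\underline\nu\ge c/\log r$ | $r^3$ | $\exp(\Theta(\sqrt{r/\log r}))$ |

A task family produces a label with only $2T$ values, so the separation does not come from the number of bits in a label. It comes from the shared normalizer. A confident binary task leaves the other tasks informative, whereas a confident class suppresses all other classes.

### 4.5 The Value of a Pre-training Label

The same ratio governs the best possible learning algorithm.

**Theorem 4.7.** *For $2\le k\le e^{r/100}$, every softmax head satisfies*
$$\mathcal R_\alpha(n,m,M)\gtrsim\min\Big\{1,\ \frac{\log M}{m+n\log^2k/r}\Big\}.$$
*For $C_0r\le k\le e^{\sqrt r}$, the head of Theorem 4.1(b) attains this bound up to a constant, for all $n,m,M$. The first task family of Theorem 4.6 satisfies*
$$\mathcal R_\alpha(n,m,M)\lesssim\min\Big\{1,\ \frac{\log M}{m+n}\Big\}.$$

To interpret the bound, take $k=\mathrm{poly}(r)$. Softmax pre-training then improves the order of the worst-case risk only when $n\gg mr/\log^2r$. Multi-task pre-training can do so as soon as $n\gg m$.

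## 5 CONCLUSION AND FUTURE WORK

We showed that $k$ classes can guarantee diversity of order $\log^2k/r$ and no more. Additional classes do help, but they replace tasks only at an exponential price.

**Future work.** First, our guarantees are uniform over input distributions and representation classes. A particular pair, such as linear representations of Gaussian inputs, may put little weight near the flat point and admit a larger $\nu$. Second, the optimal $\underline\nu$ remains open beyond $k=e^{\sqrt{r/\log r}}$, as does the transition in the window $r<k<C_0r$. Finally, a task family is a two-level softmax with a uniform first level, so it would be interesting to test whether hierarchical output layers transfer better in practice.

## A TECHNICAL PROOFS

### A.1 Proofs for Section 4.1

**Proof of Theorem 4.1(a).** Take $z,z'$ from Theorem 4.2, whose proof in Appendix A.2 does not use this subsection. Let $P$ be uniform on two inputs, let $h$ take the values $z$ and $z'$, and let $h'\equiv z'$. Then $d_{\{\alpha\},\alpha}(h';h)\lesssim\varepsilon^2L^2/r$.

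For $v=(z'-z)/\varepsilon$, the two downstream logits differ by $\varepsilon$. Any function of $h'$ misses one of them by at least $\varepsilon/2$. By (1), $d_{\mathrm d}(h';h)\gtrsim\varepsilon^2$. ∎

This argument also covers nonlinear probes. It still works if half of the input mass is placed on arbitrary points where $h'=h$, so the representation may have well-conditioned covariance.

The constructions use the following vectors.

**Lemma A.1.** *Let $N\ge C_0r/3$, $0<\lambda\le1$ and $\beta=\sqrt{\lambda r}$. There are $a_1,\dots,a_N\in\mathbb R^r$ of norm $\beta$ such that, for all unit $u$, all $z\in\mathbb B$ and all $S\subseteq[N]$ with $|S|\ge0.9N$,*
$$\frac1N\sum_{i\in S}|\langle a_i,u\rangle|\ge0.3\sqrt\lambda,\tag{4}$$
$$\frac1N\sum_ie^{|\langle a_i,z\rangle|}\le4+\frac{16\beta e^\beta}{\sqrt N},\tag{5}$$
$$\frac1N\#\{i:|\langle a_i,z\rangle|>1\}\le2e^{-1/(8\lambda)}+32\sqrt{\lambda r/N}.\tag{6}$$

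*Proof.* Let $a_i=\sqrt\lambda\,g_i$, with $g_i$ independent and uniform on $\{\pm1\}^r$. If $\varphi$ is $K$-Lipschitz on $[-\sqrt r,\sqrt r]$, symmetrization and contraction (Ledoux and Talagrand, 1991) give
$$\mathbb E\sup_{z\in\mathbb B}\Big|\frac1N\sum_i\varphi(\langle g_i,z\rangle)-\mathbb E\varphi(\langle g_1,z\rangle)\Big|\le4K\sqrt{r/N}.$$
By Markov's inequality, some realization has deviation at most $16K\sqrt{r/N}$ for each of the following three functions.

- For $\varphi(t)=\min\{1,|t|\}\ge|t|-t^2/4$, we have $K=1$. At a unit vector the mean is at least $1/\sqrt2-1/4>0.45$, by the sharp Khinchin inequality (Szarek, 1976). Deleting $0.1N$ terms costs at most $0.1$. This gives (4).
- For $\varphi(t)=e^{\sqrt\lambda|t|}$, we have $K=\sqrt\lambda e^\beta$ and mean at most $2e^{\lambda/2}\le4$. This gives (5).
- For $\varphi(t)=\min\{1,(2\sqrt\lambda|t|-1)_+\}$, we have $K=2\sqrt\lambda$. Hoeffding's inequality bounds the mean by $2e^{-1/(8\lambda)}$. This gives (6). ∎

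**Proof of Theorem 4.1(b).** Fix a small universal $c_0\le1/400$ and put $\lambda=c_0L^2/r$. We construct a head with
$$\nabla^2\Phi(z)\succeq c\lambda I\quad\text{for all }z\in\mathbb B.\tag{7}$$
This suffices. It gives $\mathrm{KL}(p_z\|p_{z'})\gtrsim\lambda\|z-z'\|^2$, while the probe $f=\langle v,\cdot\rangle$ gives $d_{\mathrm d}(h';h)\le\mathbb E\|h-h'\|^2$.

*Case $k\le e^{\sqrt r}$.* Apply Lemma A.1 with $N=\lfloor k/2\rfloor$. Use the class vectors $\pm a_i/2$, together with the zero vector if $k$ is odd. Since $\beta\le L/20$, the right side of (5) is bounded by a constant. Thus $e^{\Phi(z)}\lesssim N$ on $\mathbb B$, and each pair of opposite classes has probability at least $c/N$.

Within pair $i$ the true logit is $\langle a_i,z\rangle$. Under any other head $\alpha'$, the logit within that pair is an affine function $f_i(z')$. The chain rule for KL divergence and (1) give
$$\mathrm{KL}(p^\alpha_z\|p^{\alpha'}_{z'})\gtrsim Q:=\frac1N\sum_ie^{-|\langle a_i,z\rangle|}\psi(\Delta_i),\qquad\Delta_i=f_i(z')-\langle a_i,z\rangle.\tag{8}$$
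Take $\alpha'=\alpha$ and let $z'\to z$ along a unit vector $u$. By Cauchy–Schwarz, (4) and (5),
$$u^\top\nabla^2\Phi(z)u\gtrsim\frac1N\sum_ie^{-|\langle a_i,z\rangle|}\langle a_i,u\rangle^2\ge\frac{\big(\frac1N\sum_i|\langle a_i,u\rangle|\big)^2}{\frac1N\sum_ie^{|\langle a_i,z\rangle|}}\gtrsim\lambda.$$

*Case $k>e^{\sqrt r}$.* Now $c_0\le\lambda\le c_0L$. Draw $a_y\sim\mathcal N(0,\lambda I)$ independently. Put $F(z)=\frac1k\sum_ye^{\langle a_y,z\rangle}$ and $F_0(z)=e^{\lambda\|z\|^2/2}$. Then
$$F(z)-F_0(z)=\sum_{j\ge1}\frac{\langle\Xi_j,z^{\otimes j}\rangle}{j!},\qquad\Xi_j=\frac1k\sum_ya_y^{\otimes j}-\mathbb Ea^{\otimes j}.$$
Gaussian concentration gives $\mathbb Ee^{8\|a\|}\le e^{8\sqrt{\lambda r}+32\lambda}\le\sqrt k$. Since $\|a\|^j\le j!\,4^{-j}e^{4\|a\|}$,
$$\mathbb E\|\Xi_j\|\le k^{-1/2}\big(\mathbb E\|a\|^{2j}\big)^{1/2}\le j!\,4^{-j}k^{-1/4}.$$
On $\mathbb B$, the function $F-F_0$ and its first two derivatives are bounded by $\sum_jj^2\|\Xi_j\|/j!$. For some realization this is $O(k^{-1/4})$. Also $F_0\ge1$, $\|\nabla F_0\|\le\lambda F_0$ and $\|\nabla^2F_0\|_{\rm op}\le(\lambda+\lambda^2)F_0$. Hence, in operator norm,
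$$\nabla^2\Phi=\nabla^2\log F=\lambda I+O\big((1+\lambda)^2k^{-1/4}\big).$$
This proves (7) for large $r$. ∎

**Proof of Theorem 4.1(c).** We use the head from the first case, and now $\lambda\le c_0/\log r$. Fix $\alpha'$ and write $u_i=\langle a_i,z\rangle$.

We claim that there is a set $S$ with $|S|\ge0.9N$, depending only on $\alpha'$, with the following property. For all $z,z'\in\mathbb B$, some $A\subseteq[N]$ satisfies
$$\sum_{i\in S}|\Delta_i|\le2\sum_{i\in A}|\Delta_i|,\qquad\frac1N\sum_{i\in A}e^{|u_i|}\lesssim1,\qquad\max_{i\in A}e^{|u_i|}\lesssim\lambda^{-1/2}.\tag{9}$$

If $N<r^3$, take $S=A=[N]$. The second condition follows from (5). The third holds because $\sqrt\lambda\,e^\beta\le Lk^{1/20}/\sqrt r\lesssim1$.

If $N\ge r^3$, take $A=\{i:|u_i|\le1\}$, so the last two conditions hold. For small $c_0$, (6) gives $|A^c|\le N/(60r)$.

For the first condition we use Cohen et al. (2015, Lemma 1). For any $N\times d$ matrix and $\rho>0$, there are row weights $\omega_i\in[0,1]$, at most $d/\rho$ of them different from one, such that every leverage score of the reweighted matrix is at most $\rho$.

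As $z,z'$ vary, the vectors $\Delta$ lie in a subspace of dimension at most $3r$. Apply the cited result to a basis of it with $\rho=30r/N$, and let $S=\{i:\omega_i=1\}$. Then $|S|\ge0.9N$, and $\delta=(\omega_i\Delta_i)_i$ satisfies
$$\|\delta\|_\infty^2\le\rho\|\delta\|_2^2\le\rho\|\delta\|_\infty\|\delta\|_1.$$
So $A^c$ carries at most a fraction $\rho|A^c|\le1/2$ of $\|\delta\|_1$. Therefore $\sum_S|\Delta_i|\le\|\delta\|_1\le2\sum_A|\Delta_i|$, which proves the claim.

Now fix $v\in\mathbb B$. By (4), the convex set
$$\Big\{\frac1N\sum_{i\in S}w_ia_i:\ \|w\|_\infty\le4/\sqrt\lambda\Big\}$$
has support function at least one on the unit sphere, so it contains $v$. Take the corresponding $w$ and use the probe $f=\frac1N\sum_Sw_if_i$. Then
$$|f(z')-\langle v,z\rangle|\le\frac8{\sqrt\lambda N}\sum_{i\in A}|\Delta_i|=D_1+D_2,$$
where $D_1$ collects the terms with $|\Delta_i|\le1$ and $D_2$ the rest.

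Cauchy–Schwarz and the second condition in (9) give $D_1^2\lesssim Q/\lambda$. The third condition gives $D_2\lesssim Q/\lambda$. By (1) and (8),
$$\mathrm{kl}(\langle v,z\rangle,f(z'))\le\psi(D_1+D_2)\le4D_1^2+2D_2\lesssim\lambda^{-1}\,\mathrm{KL}(p_z^\alpha\|p_{z'}^{\alpha'}).$$
Set $z=h(x)$ and $z'=h'(x)$ and take expectations. Since $v$ and $\alpha'$ were arbitrary, $\underline\nu(\alpha)\gtrsim\lambda$. ∎

### A.2 Proofs for Sections 4.2 and 4.3

Throughout, $X$ and $\Lambda$ are as in Lemma 4.4, and all vectors lie in $E$. We use the Föllmer embedding (Eldan and Mikulincer, 2020, equations (10) and (12), Proposition 1, Lemma 3 and Corollary 10 of the arXiv version). A centered 1-uniformly log-concave vector $X$ has the law of $\int_0^1\Gamma_t\,dB_t$, where $B$ is a Brownian motion and $\Gamma_t$ is adapted and symmetric, with
$$0\prec\Gamma_t\preceq I,\qquad\mathbb E\Gamma_t\succeq\operatorname{Cov}(X),\qquad\int_0^1\frac{\mathbb E\operatorname{tr}(I-\Gamma_t)^2}{1-t}\,dt=2\,\mathrm{KL}(X\|\gamma_E).\tag{10}$$
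In particular, $\Lambda(w)\le\|w\|^2/2$.

**Lemma A.2.** *For every integer $j\ge100$ there is a map $\tau:E\to E$ such that, for $G\sim\gamma_E$, the vector $\tau(G)$ is centered and*
$$\mathbb E\|\tau(G)-G\|^2\lesssim Le^{-j/20},\qquad\Lambda_j(w):=\log\mathbb Ee^{\langle w,\tau(G)\rangle}\le\min\{\|w\|^2/2,\ j\Lambda(w)\}.$$

*Proof.* Take $j$ independent copies $(\Gamma^i,B^i)$ of the embedding. Let
$$S_t=\sum_i\int_0^t\Gamma^i_s\,dB^i_s,\qquad\Sigma_t=\sum_i(\Gamma_t^i)^2,\qquad\bar\Gamma_t=\frac1j\sum_i\Gamma^i_t.$$
Let $\Pi_t$ project onto the eigenvectors of $\bar\Gamma_t$ with eigenvalue at least $0.1$. Then $\Sigma_t\succeq j\bar\Gamma_t^2\succeq\Pi_t$.

We first bound the corank $N_t=\operatorname{tr}(I-\Pi_t)$. Put $D_i=(0.9I-\Gamma^i_t)_+$. By (2) and (10), $0\preceq D_i\preceq I$ and $\mathbb ED_i\preceq I/2$. The scalar inequality $(x-0.1)_+\le2.5x^2$ gives $\operatorname{tr}D_i\le2.5\operatorname{tr}(I-\Gamma^i_t)^2$. Since $\sum_iD_i\succeq j(0.9I-\bar\Gamma_t)$, this sum has at least $N_t$ eigenvalues above $0.8j$.

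Independent symmetric matrices satisfy $\mathbb E\operatorname{tr}e^{\sum A_i}\le\operatorname{tr}\exp(\sum\log\mathbb Ee^{A_i})$ (Tropp, 2012, Lemma 3.4). For $A_i=(\log1.6)D_i$ we have $\log\mathbb Ee^{A_i}\preceq0.6\,\mathbb ED_1$. Hence
$$(1.6^{0.8j}-1)\,\mathbb EN_t\le\operatorname{tr}\big(e^{0.6j\,\mathbb ED_1}-I\big)\le2e^{0.3j}\operatorname{tr}\mathbb ED_1.$$
As $0.8\log1.6>0.37$, (2) and (10) give
$$\int_0^1\mathbb EN_t\,dt\lesssim Le^{-j/20}.\tag{11}$$

The inequality $\Sigma_t\succeq\Pi_t$ implies $\Pi_t\Sigma_t^{-1}\Pi_t\preceq I$. With a further independent Brownian motion $B^0$, define
$$dW_t=\Pi_t\Sigma_t^{-1}dS_t+(I-\Pi_t\Sigma_t^{-1}\Pi_t)^{1/2}dB_t^0.$$
Then $d[W]_t=I\,dt$, so $W$ is a Brownian motion by Lévy's theorem. Also $d[S,W]_t=\Pi_t\,dt$. Thus the square-integrable martingale $S-\int\Pi\,dW$ has zero covariation with $W$. By Itô's representation theorem, its terminal value is orthogonal to every bounded function of $G:=W_1$. We may therefore define
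$$\tau(G)=\mathbb E[S_1\mid G]=\mathbb E\Big[\int_0^1\Pi_t\,dW_t\ \Big|\ G\Big].$$
Jensen's inequality applied to the first expression gives $\Lambda_j\le j\Lambda$. Applied to the second, it gives $\Lambda_j(w)\le\|w\|^2/2$ and
$$\mathbb E\|G-\tau(G)\|^2\le\mathbb E\Big\|\int_0^1(I-\Pi_t)\,dW_t\Big\|^2=\int_0^1\mathbb EN_t\,dt.$$
Now apply (11). ∎

**Proof of Lemma 4.5.** Let $Y\sim q$, write $\xi=\xi_Y$, and fix any $\kappa>\mathrm{KL}(q\|p)$. Observe $Z_t=t\xi+B_t$, where $B$ is an independent Brownian motion in $E$. Put
$$\zeta_t=\mathbb E[\xi\mid Z_{[0,t]}],\qquad\mu(t)=\mathbb E\|\xi-\zeta_t\|^2,\qquad J(t)=\mathrm I(Y;Z_{[0,t]}).$$
We use two classical facts. The innovation $W_t=Z_t-\int_0^t\zeta_u\,du$ is a Brownian motion in the filtration of $Z$ (Liptser and Shiryaev, 2001). Also $J(t)=\frac12\int_0^t\mu(u)\,du$ (Duncan, 1970). Since $\mu$ is nonincreasing and $Y$ takes $k$ values,
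$$\mu(t)\le2J(t)/t,\qquad J(2t)\le2J(t),\qquad J(t)\le L.\tag{12}$$

*Step 1: splitting $\xi$.* Apply (3) to the posterior law of $Y$ and average. This gives $\mathbb E\Lambda(\zeta_t)\le J(t)+\kappa$. For $0<\theta<1$, write
$$\theta\xi=\theta\zeta_t+(1-\theta)\cdot\frac{\theta}{1-\theta}(\xi-\zeta_t).$$
Convexity and the two bounds on $\Lambda_j$ in Lemma A.2 yield
$$\mathbb E\Lambda_j(\theta\xi)\le\theta j\,(J(t)+\kappa)+\frac{\theta^2}{2(1-\theta)}\,\mu(t).\tag{13}$$
The same bound holds for $\Lambda$ itself, with $j=1$.

*Step 2: one scale.* Fix $s\le1/4$. Put $\theta=\sqrt s$ and $\bar\mu=\frac1s\int_s^{2s}\mu\ge\mu(2s)$. The vector $G=(W_{2s}-W_s)/\theta$ is standard Gaussian and independent of $Z_{[0,s]}$. Moreover,
$$\mathbb E\langle\theta\xi,G\rangle=\int_s^{2s}\mathbb E\langle\xi,\xi-\zeta_u\rangle\,du=s\bar\mu,$$
$$\mathrm I(Y;G)\le\mathrm I(Y;G\mid Z_{[0,s]})\le J(2s)-J(s)=s\bar\mu/2.$$

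Take $\tau$ from Lemma A.2 with $j=100+\lceil40\log(1/s)\rceil$, so that $\mathbb E\|G-\tau(G)\|^2\lesssim Ls^2$. The vector $G-\tau(G)$ is centered and independent of $\zeta_s$. By Cauchy–Schwarz and (12),
$$\mathbb E\langle\xi,G-\tau(G)\rangle=\mathbb E\langle\xi-\zeta_s,G-\tau(G)\rangle\lesssim\sqrt{Ls^2\mu(s)}\lesssim Ls+J(s).$$

The Donsker–Varadhan inequality, applied conditionally on $Y$, gives
$$\mathbb E\langle\theta\xi,\tau(G)\rangle\le\mathbb E\Lambda_j(\theta\xi)+\mathrm I(Y;G).$$
Combine these estimates with (13) at time $4s$:
$$\frac{s\bar\mu}2\le\frac{s\,\mu(4s)}{2(1-\theta)}+C\theta j\,\big(Ls+J(4s)+\kappa\big).$$
We have $(1-\theta)^{-1}\le1+2\theta$, $\ 2\theta\mu(4s)\le J(4s)/\theta$, and $j\lesssim s^{-1/4}$. Dividing by $s/2$ and setting $t=2s$, we obtain
$$\mu(t)-\mu(2t)\lesssim t^{-3/4}\big(Lt+J(t)+\kappa\big),\qquad0<t\le1/2.\tag{14}$$

*Step 3: all scales.* Let $K=\sup_{t>0}J(t)/(Lt+\kappa)$, which is finite because $\kappa>0$. Fix $t_1\le1/2$. For $t\le t_1$, sum (14) over the points $t,2t,4t,\dots$ that do not exceed $t_1$. Since $\mu(t_1)\le2L/t_1$,
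$$\mu(t)\le2L/t_1+C(K+1)\big(Lt_1^{1/4}+\kappa t^{-3/4}\big).$$
Integration gives
$$J(t)\le Lt/t_1+C(K+1)\,t_1^{1/4}\,(Lt+\kappa).$$
This also holds for $t>t_1$, because $J\le L$. Choose a universal $t_1$ with $Ct_1^{1/4}\le1/2$. Then $K\le1/t_1+(K+1)/2$, so $K\le K_0:=1+2/t_1$.

At $t=\kappa/L$ we now have $J(t)\le2K_0\kappa$ and $\mu(t)\le4K_0L$. For $\eta\le\eta_0:=1/(2K_0+1)$, the version of (13) for $\Lambda$ gives
$$\mathbb E\Lambda(\eta\xi)\le\eta(2K_0+1)\kappa+4K_0\eta^2L\le\kappa+4K_0\eta^2L.$$
Let $\kappa$ decrease to $\mathrm{KL}(q\|p)$. ∎

**Proof of Theorem 4.2.** Apply Lemmas 4.4 and 4.5 to the rescaled head $(a_y/\sqrt{8L},\,b_y)$. Put $z=z_*/\sqrt{8L}$. By (2), $\|z\|\le1/2$. In terms of the original head, $p=p^\alpha_z$ and
$$\operatorname{tr}\big(P_E\nabla^2\Phi(z)\big)=8L\,\mathbb E_p\|\xi\|^2.$$
Take $q=p$ in Lemma 4.5, divide by $\eta^2$, and let $\eta\to0$. Since $\operatorname{Cov}(X)\succeq I_E/2$, we get $\mathbb E_p\|\xi\|^2\lesssim L$. This proves the first claim.

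For $x\in E$, put
$$D(x)=\mathrm{KL}\big(p_z^\alpha\,\|\,p^\alpha_{z+x/\sqrt{8L}}\big)=\log\mathbb E_pe^{\langle\xi,x\rangle}.$$
Jensen's inequality, the Gibbs variational formula and Lemma 4.5 give
$$\mathbb ED(\eta X)\le\log\mathbb E_pe^{\Lambda(\eta\xi)}=\max_q\big\{\mathbb E_q\Lambda(\eta\xi)-\mathrm{KL}(q\|p)\big\}\lesssim\eta^2L.$$

Let $d=\dim E\ge r/2$. We have $\mathbb E\|X\|^2\ge d/2$, and $\mathbb E\|X\|^4\lesssim d^2$ because $X$ is subgaussian. By the Paley–Zygmund inequality, $\|X\|^2\ge r/8$ with probability at least $c$. Since $D\ge0$, some $x\in E$ has $\|x\|^2\ge r/8$ and $D(\eta x)\lesssim\eta^2L$. As $D$ is convex with minimum at zero, we may shrink $x$ until $\|x\|^2=r/8$.

Given $\varepsilon\le\eta_0$, choose $\eta=8\varepsilon\sqrt{L/r}\le\varepsilon$ and $z'=z+\eta x/\sqrt{8L}$. Then $\|z'-z\|=\varepsilon\le1/2$, and $D(\eta x)\lesssim\varepsilon^2L^2/r$. ∎

**Proof of Corollary 4.3.** For the upper bound, divide the trace bound of Theorem 4.2 by $\dim E\ge r/2$. The lower bound is (7). ∎

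### A.3 Proofs for Section 4.4

Write $H^2(p,p')=1-\sum_y\sqrt{p(y)p'(y)}$, and recall that $\mathrm{KL}\ge2H^2$.

**Proof of Theorem 4.6.** Use the vectors of Lemma A.1 as task weights, with $N=T$ and zero biases.

For the first claim take $\lambda=c_0$, so that the right side of (6) is at most $0.05$. For any $z,z'\in\mathbb B$, at least $0.9T$ tasks then have both logits in $[-1,1]$. Each such task has squared Hellinger distance at least $c\langle a_i,z-z'\rangle^2$. By (4) and Cauchy–Schwarz,
$$H^2(p_z,p_{z'})\gtrsim\|z-z'\|^2.\tag{15}$$
The probe $f=\langle v,\cdot\rangle$ now gives $\overline\nu\gtrsim1$.

For the second claim take $\lambda=c_0/\log r$. Every task has probability $1/T$, so (8) follows directly from (1). The case $N\ge r^3$ in the proof of Theorem 4.1(c) uses only (4), (6) and (8). It therefore applies unchanged and gives $\underline\nu\gtrsim\lambda$. ∎

### A.4 Proofs for Section 4.5

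**Proof of Theorem 4.7.** *Lower bound.* Let $\sigma=L^2/r$ and $d=\lfloor\log_2M\rfloor$. Take $z,z'$ from Theorem 4.2 with
$$\varepsilon^2=c\min\{1,\ d/(m+n\sigma)\}.$$
Let $P$ be uniform on $[d]$, let $\mathcal H=\{z,z'\}^{[d]}$, and let $v=(z'-z)/\varepsilon$.

Changing one value of $h$ from $z$ to $z'$ changes the law of the whole sample by at most $C(m+n\sigma)\varepsilon^2/d$ in KL divergence. For small $c$, Pinsker's inequality bounds the total variation distance by $1/2$.

Round each $\hat g(x)$ to the nearer of the two possible logits. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), for some $h\in\mathcal H$ the expected fraction of wrong roundings is at least $1/4$. By (1), each wrong rounding entails loss at least $c\varepsilon^2$. This proves the lower bound.

*Upper bounds.* For the head of Theorem 4.1(b), (7) gives
$$1-H^2(p_z,p_{z'})=\exp\Big(\Phi\big(\tfrac{z+z'}2\big)-\tfrac{\Phi(z)+\Phi(z')}2\Big)\le e^{-c\sigma\|z-z'\|^2}.$$
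Since $\sigma\le1$, it follows that $H^2(p_z,p_{z'})\gtrsim\sigma\|z-z'\|^2$. By (15), the task family satisfies the same inequality with $\sigma=1$.

Let $\hat h$ maximize the likelihood of all $n+m$ examples over $\mathcal H$, and put $\hat g=\langle v,\hat h\rangle$. Write $\rho(h')=\mathbb E\langle v,h(x)-h'(x)\rangle^2$. The Hellinger affinity between $h$ and $h'$ is at most $1-c\sigma\rho(h')$ for a pre-training example, and at most $1-c\rho(h')$ for a downstream example.

Markov's inequality for the square root of the likelihood ratio, followed by a union bound, gives
$$\Pr\big(\rho(\hat h)>t\big)\le Me^{-c(m+n\sigma)t}.$$
Also $\rho\le4$. Integrating in $t$ and using (1), we conclude that
$$\mathcal R_\alpha(n,m,M)\lesssim\min\Big\{1,\ \frac{\log M}{m+n\sigma}\Big\}.\qquad∎$$
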